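\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Trade-offs in Data Memorization\\ via the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accurate learning from few examples can force a model to retain information about its
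training data that says nothing about the underlying distribution. \citet{FKL} determined,
up to logarithmic factors, how this excess memorization decays with the sample size $n$ in
three $d$-dimensional classification problems. Their proof goes through strong data
processing inequalities (SDPIs), approximate simulation of the dataset, and composition
theorems from differential privacy. We give a short proof that invokes none of these. For
Gaussian clusters, the trade-off compares the two ends of one Brownian path. For Boolean
and sparse Boolean clusters, it follows from the chain rule and one change of measure. The
new proof also closes the logarithmic gaps in these two problems: the answers are
$\Theta(d/n)$ for $n\le\sqrt d$ and $\Theta(nd/4^n)$ for $4^n\le d$, for models of any size.
Finally, we shorten the proof of their abstract SDPI bound and correct a constant in it.
\end{abstract}

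\tableofcontents

\section{Introduction}

Trained models often retain details of individual training examples, and these details can
be extracted by an attacker \citep{Carlini}. It is therefore important to know when a better
algorithm could avoid this, and when the learning problem makes it unavoidable.
\citet{Brown} showed that it can be unavoidable: recognizing a cluster from one
$d$-dimensional example may require $\Omega(d)$ bits about that example which are
irrelevant to the cluster.

\citet{FKL}, henceforth FKL, extended this to $n$ examples. Their main result is a trade-off
between sample size and memorization for Gaussian, Boolean and sparse Boolean clusters
(their Theorems 4.1, 4.3 and 4.4). They derive it from an abstract bound in terms of two
SDPIs (their Theorem 3.7).

Most of their work goes into obtaining these SDPIs. They import the SDPIs for correlated
Gaussians and correlated bits, and transfer them to a dataset by simulating the dataset from
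one ``dominating'' variable. For Boolean clusters the simulation uses advanced composition
and a decomposition theorem from differential privacy. It is only approximate, so it also
needs continuity estimates for mutual information, and the final bound depends on the size
of the model. Sparse clusters need another simulation and a variant of the framework. Our
aim is to reach the trade-offs directly.

\subsection{Our Contribution}

Let $\theta$ be the parameter of the cluster, $S$ the dataset, $M$ the learned model and $X$
a fresh point of the cluster. An accurate model has $I(M;X)=\Omega(1)$, and its excess
memorization is $I(M;S\mid\theta)$. FKL compare each of these quantities with $I(M;S)$. We
compare them with each other.

\paragraph{Exchangeability implies memorization (Lemma~\ref{lem:exch}):}
In the Gaussian problem, the test point, the parameter and the sample mean are rescaled
values of one Brownian motion at three increasing times. The learner sees only the endpoint,
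which is symmetric in the increments. Hence later increments carry at least as much
conditional information about the model as earlier ones. The test point is made of the
earliest increments and the sampling noise of the latest, and the ratio of the two durations
is exactly FKL's coefficient.

\paragraph{Sub-Gaussian proxies imply memorization (Theorem~\ref{thm:proxy}):}
On the hypercube, we replace each test bit $X_j$ by a variable $Z_j$ that has the same
conditional mean given the data, but is centered sampling noise given $\theta$. A model that
predicts $X_j$ must then predict this noise, which costs excess memorization. In each of the
two Boolean problems, $Z_j$ is given by a one-line formula.

\paragraph{Applications: the three trade-offs (Theorems~\ref{thm:G}, \ref{thm:B} and~\ref{thm:sB}):}
We prove all three parts of each of FKL's trade-off theorems: learnability from one example,
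the lower bound, and the upper bounds. The table compares the lower bounds for error
$\alpha$. Here $\lambda=Cd^{-1/4}$, $\nu=Cd^{-1/2}$,
$C_\alpha=(1-2\alpha)\log\frac{1-\alpha}{\alpha}$, and
$L=\log(dn\log|\Mcal|/C_\alpha)$, where $\Mcal$ is the set of possible models.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
Problem & FKL & This paper\\ \hline
Gaussian & $\frac{1-\lambda^2}{\lambda^4n}C_\alpha$ & the same\\
Boolean & $\Omega\big(\frac{1-8\lambda^2nL}{\lambda^4nL}C_\alpha\big)$
 & $\frac{(1-\lambda^2)^{2n}}{4\lambda^4n}C_\alpha$\\
Sparse Boolean & $\Omega\big(\frac{C_\alpha}{\nu^24^n}\big)-O(\sqrt d\log d)$
 & $\frac{n(1-\nu)^2}{\nu^24^n}C_\alpha$
\end{tabular}
\end{center}

\paragraph{The abstract bound (Theorem~\ref{thm:abstract} and Proposition~\ref{prop:false}):}
Our applications do not use FKL's Theorem 3.7, but we give a one-paragraph proof of its
approximation step and deduce the bound. The constant $C_\alpha$ in the second half of that
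theorem turns out to be slightly too large. We give a counterexample, and a valid constant
$D_\alpha\ge C_\alpha/2$. Among the applications, this affects only the explicit Gaussian
constant. Appendix~\ref{app} shows that $C_\alpha$ is nevertheless correct there once $d$
exceeds an absolute constant. That appendix uses Talagrand's transport inequality, solely
to recover this factor of at most two.

\subsection{Related Work}

The closest work besides FKL is that of \citet{FLT}, who prove memorization bounds for
estimation problems. For means and selection they use the Gaussian SDPI as a black box. For
PCA they combine the Gaussian log-Sobolev inequality with a Donsker--Varadhan bound on the
conditional mean of the score. The last step of Theorem~\ref{thm:proxy} is the same
Donsker--Varadhan bound. It goes back to \citet{RZ} and \citet{XR}, and vector versions
appear in \citet{ACST} and \citet{BO}. Concentration was used to prove SDPIs by
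\citet{Raginsky} and \citet{BGMNW}. Our proxies take the place of the score when the prior is
discrete. Their defining identity is in the spirit of fingerprinting arguments \citep{BUV},
which \citet{Livni} applied to mutual information.

Lemma~\ref{lem:exch} is not new. It is the symmetric case of the inequalities of
\citet{Han}, and is essentially the SDPI for sums of i.i.d.\ variables of \citet{KN}. We
include its short proof. What we add is to place the whole learning problem on one path, so
that a single use of the lemma replaces both Gaussian SDPIs and the reduction to them.

Among the algorithms, Gaussian noise addition is due to Lattimore, as reported by FKL. The
majority learner is FKL's, and our sparse learner is a variant of theirs. The use of
subsampling to limit mutual information follows \citet{Blanc}.

\section{Formal Problem Setting}

\paragraph{Notation.}
Logarithms are natural and $H_2$ is the binary entropy function. We write $U_{1:k}$ for
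$(U_1,\dots,U_k)$ and $U_{<k}$ for $U_{1:k-1}$. The dataset $S$ is an $n\times d$ matrix
with rows $X^{(1)},\dots,X^{(n)}$ and columns $S_1,\dots,S_d$. The average of its rows is
$\bar S\in\R^d$.

\paragraph{Formal setting.}
In a problem $\bP=(\Pcal_\theta)_{\theta\sim\Psi}$, we draw $\theta\sim\Psi$ and then draw
the rows of $S$ and a test point $X$ independently from $\Pcal_\theta$. A randomized
algorithm outputs a model $M=\Acal(S)$, which specifies a classifier $h$. Let $\Pcal_0$ be
the marginal law of $X$, and let $X'\sim\Pcal_0$ be independent of everything else. Define
\[
\err(\Acal,\bP)=\tfrac12\Pr[h(X)=0]+\tfrac12\Pr[h(X')=1],
\qquad
\mem_n(\Acal,\bP)=I(M;S\mid\theta).
\]
For $0<\alpha<\frac12$, let $\mem_n(\bP,\alpha)$ be the infimum of $\mem_n(\Acal,\bP)$ over
algorithms of error at most $\alpha$, and let $\mem_n(\bP)=\mem_n(\bP,1/3)$.

Besides the chain rule and ordinary data processing, we use three textbook facts. The first
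follows from $\log x\le x-1$, the second from Jensen's inequality, and the third is the
bounded differences inequality \citep{McDiarmid}.

\begin{fact}\label{fact}
\begin{enumerate}
\item[(a)] If $Q,P$ are laws on $\{\pm1\}$ with means $a,b$, then
$\kl QP\le (a-b)^2/(1-b^2)$.
\item[(b)] (Donsker--Varadhan) For laws $Q,P$ and a real function $f$ on a finite set,
$\kl QP\ge\E_Qf-\log\E_Pe^f$.
\item[(c)] If $f$ is a function of $n$ independent variables, and changing any one of them
changes $f$ by at most $2b$, then $\E e^{t(f-\E f)}\le e^{nb^2t^2/2}$ for all $t\in\R$.
\end{enumerate}
\end{fact}

Accuracy enters through the following standard bound \citep{BH}. Put $\Delta=1-2\alpha$, and
let $D_\alpha$ be the minimum of $\kl{\mathrm{Ber}(p)}{\mathrm{Ber}(q)}$ over $p-q\ge\Delta$.

\begin{lemma}\label{lem:acc}
If $\err(\Acal,\bP)\le\alpha$, then
$I(M;X)\ge D_\alpha\ge-\log(1-\Delta^2)\ge C_\alpha/2$.
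\end{lemma}

\begin{proof}
The probabilities $p=\Pr[h(X)=1]$ and $q=\Pr[h(X')=1]$ satisfy $p-q\ge\Delta$. Since
$I(M;X)$ is the divergence of $(M,X)$ from $(M,X')$, data processing gives the first
inequality. Jensen and Cauchy--Schwarz give the second:
\[
\kl{\mathrm{Ber}(p)}{\mathrm{Ber}(q)}
\ge-2\log\big(\sqrt{pq}+\sqrt{(1-q)(1-p)}\big)
\ge-\log\big((p+1-q)(q+1-p)\big).
\]
For the third,
$C_\alpha/2=\sum_{k\ge1}\Delta^{2k}/(2k-1)\le\sum_{k\ge1}\Delta^{2k}/k$.
\end{proof}

\section{General Framework: The Chain Rule and Memorization}

\subsection{Exchangeability Implies Memorization}

\begin{lemma}\label{lem:exch}
Let $U_1,\dots,U_N$ be i.i.d., and suppose that the conditional law of $M$ given $U_{1:N}$
does not depend on their order. Then for all $1\le k,\ell\le N$,
\[
\frac1k\,I(M;U_{1:k})\le\frac1\ell\,I(M;U_{1:N}\mid U_{1:N-\ell}).
\]
\end{lemma}

\begin{proof}
By independence and then by symmetry,
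\[
I(M;U_i\mid U_{<i})=I(U_i;M,U_{<i})=I(U_N;M,U_{<i}),
\]
which is nondecreasing in $i$. By the chain rule, the two sides of the claim are the averages
of the first $k$ and of the last $\ell$ terms of this sequence.
\end{proof}

\subsection{Sub-Gaussian Proxies Imply Memorization}

\begin{theorem}\label{thm:proxy}
Let $\bP$ be a problem on $\{\pm1\}^d$ with $\theta=(\theta_1,\dots,\theta_d)$, in which the
triples $(\theta_j,S_j,X_j)$ are independent across $j$ and each $X_j$ is uniform. Suppose
that there are functions $Z_j$ of $(\theta_j,S_j)$ such that:
\begin{enumerate}
\item (Proxy) $\E[Z_j\mid S_j]=\E[X_j\mid S_j]$.
\item (Sub-Gaussian noise) $\E[e^{tZ_j}\mid\theta_j]\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{enumerate}
Then every algorithm satisfies $\mem_n(\Acal,\bP)\ge I(M;X)/(2\sigma^2)$.
\end{theorem}

\begin{proof}
Let $v=\E[Z\mid M,\theta]\in\R^d$ and $W_j=(M,X_{<j})$. The variable $W_j$ is a function of
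$S_j$, the other triples and the algorithm's coins. It is therefore independent of
$(X_j,Z_j)$ given $S_j$, and the proxy condition gives the first equality in
\[
\E[X_j\mid W_j]=\E[Z_j\mid W_j]=\E[v_j\mid W_j].
\]
The second holds because $X$ is independent of $(S,M)$ given $\theta$, so that
$v=\E[Z\mid M,\theta,X]$. Now the chain rule, Fact~\ref{fact}(a) with $b=0$, and Jensen's
inequality give
\[
I(M;X)=\sum_jI(X_j;W_j)\le\sum_j\E\big[\E[X_j\mid W_j]^2\big]\le\E\|v\|^2 .
\]
Next fix $(M,\theta)$, and hence $v$. Let $Q$ be the law of $S$ given $(M,\theta)$, and $P$
its law given $\theta$ alone. The $Z_j$ are independent under $P$, so Fact~\ref{fact}(b) with
$f=\inner{v,Z}/\sigma^2$ gives
\[
\kl QP\ge\frac{\|v\|^2}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}=\frac{\|v\|^2}{2\sigma^2}.
\]
The average of the left side over $(M,\theta)$ is $I(M;S\mid\theta)$.
\end{proof}

\subsection{Upper Bounds via Linear Classifiers}

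Each of our algorithms outputs a vector $w\in\R^d$, and one estimate gives the accuracy of
all of them.

\begin{lemma}\label{lem:linear}
Suppose that the pairs $(w_j,X_j)$ are independent across $j$, with $\E X_j=0$, $\E X_j^2=1$
and $\E[w_j^2X_j^2]\le3\E w_j^2$. If $\gamma=\E\inner{w,X}>0$, then
$h(x)=\one{\inner{w,x}\ge\gamma/2}$ has error at most $8\,\E\|w\|^2/\gamma^2$.
\end{lemma}

\begin{proof}
The variable $\inner{w,X'}$ has mean $0$ and variance $\E\|w\|^2$, while $\inner{w,X}$ has
mean $\gamma$ and variance at most $3\E\|w\|^2$. Apply Chebyshev's inequality to each and
average.
\end{proof}

The condition on $\E[w_j^2X_j^2]$ holds when $X_j=\pm1$, and when $(w_j,X_j)$ is a centered
Gaussian pair.

\section{Applications}

Fix a constant $C\ge30$, on which asymptotic notation may depend. As in FKL's proofs, $d$
is larger than an absolute constant; $d\ge9C^4$ suffices. The inequalities between
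$\mem_n(\Acal,\bP)$ and $I(M;X)$ below do not need these assumptions. They hold for all $n,d$
and all $\lambda,\nu\in(0,1)$.

\subsection{Gaussian Clustering}

In the problem $\bP_{\mathrm G}$, we have $\theta\sim\Ncal(0,I_d)$ and
$\Pcal_\theta=\Ncal(\lambda\theta,(1-\lambda^2)I_d)$.

\begin{theorem}\label{thm:G}
Let $\lambda=Cd^{-1/4}$.
\begin{itemize}
\item One example suffices for error $0.01$.
\item Every algorithm satisfies
$\mem_n(\Acal,\bP_{\mathrm G})\ge\frac{1-\lambda^2}{\lambda^4n}I(M;X)$. Moreover,
\[
\mem_n(\bP_{\mathrm G},\alpha)\ge\frac{1-\lambda^2}{\lambda^4n}\,C_\alpha .
\]
\item Error $0.01$ is achievable with memorization at most $d/(2n)$. Hence
$\mem_n(\bP_{\mathrm G})=\Theta(d/n)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{One example.} Lemma~\ref{lem:linear} with $w=X^{(1)}$ has $\gamma=\lambda^2d$ and gives
error at most $8/C^4$.

\emph{Lower bound.} Let $B$ be a standard Brownian motion in $\R^d$, and put
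$s=\frac{1-\lambda^2}{\lambda^2n}$ and $T=1+s$. Comparing covariances shows that we may take
\[
X=B_{\lambda^2}/\lambda,\qquad\theta=B_1,\qquad\bar S=\lambda B_T .
\]
The residuals $X^{(i)}-\bar S$ are independent of this triple, so we draw them independently
of $B$. Then $M$ depends on $B$ only through $B_T$.

Cut $[0,T]$ into $N$ equal intervals, and let $U_i$ be the piece of the path on the $i$th
interval, translated to start at the origin. These pieces are i.i.d., and $B_T$ does not
depend on their order. Given $0<t\le1$, let $k=\lceil Nt/T\rceil$ and
$\ell=\lfloor Ns/T\rfloor$. Then $U_{1:k}$ determines $B_t$, and $U_{1:N-\ell}$ determines
$B_1$. For large $N$, Lemma~\ref{lem:exch} and the chain rule give
\[
\frac\ell k\,I(M;B_t)\le I(M;U_{1:N}\mid U_{1:N-\ell})\le I(M;U_{1:N}\mid B_1)
=I(M;B_T\mid B_1)\le I(M;S\mid\theta).
\]
Letting $N\to\infty$,
\begin{equation}\label{eq:path}
\mem_n(\Acal,\bP_{\mathrm G})\ge\frac st\,I(M;B_t).
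\end{equation}
The case $t=\lambda^2$ is the first claim. With Lemma~\ref{lem:acc} it gives the second claim
with $D_\alpha\ge C_\alpha/2$ in place of $C_\alpha$. Appendix~\ref{app} recovers the
remaining constant factor from the case $t=1$.

\emph{Upper bound.} Take $w=\bar S+\eta$ with independent $\eta\sim\Ncal(0,I_d)$. Then
$\gamma=\lambda^2d$ and $\E\|w\|^2\le2d$, so the error is at most $16/C^4$. Also
$I(w;S\mid\theta)=\frac d2\log\big(1+\frac{1-\lambda^2}n\big)\le\frac d{2n}$.
\end{proof}

\subsection{Boolean Clustering}

In the problem $\bP_{\mathrm B}$, the parameter $\theta$ is uniform on $\{\pm1\}^d$, and
$\Pcal_\theta$ is the product law on $\{\pm1\}^d$ with mean $\lambda\theta$.

\begin{theorem}\label{thm:B}
Let $\lambda=Cd^{-1/4}$.
\begin{itemize}
\item One example suffices for error $0.01$.
\item Every algorithm satisfies
$\mem_n(\Acal,\bP_{\mathrm B})\ge\frac{(1-\lambda^2)^{2n}}{2\lambda^4n}I(M;X)$. Consequently,
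\[
\mem_n(\bP_{\mathrm B},\alpha)\ge\frac{(1-\lambda^2)^{2n}}{4\lambda^4n}\,C_\alpha .
\]
\item Error $0.01$ is achievable with memorization at most
$\min\{d/n,\;2de^{-n\lambda^2/4}\}$. Hence $\mem_n(\bP_{\mathrm B})=\Theta(d/n)$ for
$n\le\sqrt d$.
\end{itemize}
\end{theorem}

The lower bound implies FKL's, because $(1-\lambda^2)^{2n}\ge1-2\lambda^2n$ and their factor
$L$ is at least $1$ (Lemma~\ref{lem:acc} gives $C_\alpha\le2\log|\Mcal|$). The upper bound
implies both of theirs, $O(d/n)$ and $O(d^2ne^{-n/\sqrt d})$. The theorem also shows that
$\Theta(\sqrt d\log d)$ examples are necessary, as well as sufficient, to bring memorization
down to $O(1)$.

\begin{proof}
\emph{One example.} Again $w=X^{(1)}$ gives error at most $8/C^4$.

\emph{Lower bound.} Our proxy is the fluctuation of the posterior mean. Let $P_\pm$ be the
law of $S_j$ given $\theta_j=\pm1$, write $\lambda=\tanh a$, and define
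\[
r_j=\E[\theta_j\mid S_j]=\frac{P_+(S_j)-P_-(S_j)}{P_+(S_j)+P_-(S_j)}=\tanh(an\bar S_j),
\qquad m=1-\E r_j^2,
\]
\[
Z_j=\frac\lambda m\big(r_j-\E[r_j\mid\theta_j]\big).
\]
By sign symmetry, $\E[r_j\mid\theta_j]=\theta_j\E[\theta_jr_j]=(1-m)\theta_j$. Therefore
\[
\E[Z_j\mid S_j]=\frac\lambda m\big(r_j-(1-m)r_j\big)=\lambda r_j=\E[X_j\mid S_j].
\]
Flipping one entry of $S_j$ changes $r_j$ by at most
$\max_u\{\tanh(u+a)-\tanh(u-a)\}=2\lambda$. By Fact~\ref{fact}(c), Theorem~\ref{thm:proxy}
applies with $\sigma^2=n\lambda^4/m^2$. The claim follows, since
\[
m\ge\Big(\E\sqrt{1-r_j^2}\Big)^2
=\Big(\sum_{y\in\{\pm1\}^n}\sqrt{P_+(y)P_-(y)}\Big)^2=(1-\lambda^2)^n .
\]

\emph{Upper bounds.} First let $w_j$ be a uniformly random entry of $S_j$, chosen
independently for each $j$. Then $(w,X)$ has the law of $(X^{(1)},X)$, so the error is at
most $8/C^4$. The mean of $w_j$ is $\bar S_j$ given $S_j$, and $\lambda\theta_j$ given
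$\theta_j$. By Fact~\ref{fact}(a),
\[
I(w;S\mid\theta)=\sum_jI(w_j;S_j\mid\theta_j)
\le\sum_j\frac{\E(\bar S_j-\lambda\theta_j)^2}{1-\lambda^2}=\frac dn .
\]
Alternatively, let $w_j$ be the majority of $S_j$, with ties broken by a fair coin. This is
the optimal guess of $\theta_j$, so it is at least as good as one entry. Thus
$\gamma\ge\lambda^2d$, and the error is again at most $8/C^4$. Hoeffding's inequality gives
$\varepsilon:=\Pr[w_j\ne\theta_j]\le e^{-n\lambda^2/2}$, and
$I(w;S\mid\theta)\le H(w\mid\theta)=dH_2(\varepsilon)\le2d\sqrt\varepsilon$.
\end{proof}

\subsection{Sparse Boolean Hypercube}

In the problem $\bP_{\mathrm{sB}}$, the $\theta_j$ are independent, equal to $0$ with
probability $1-\nu$ and to each of $\pm1$ with probability $\nu/2$. The cluster
$\Pcal_\theta$ is the product law on $\{\pm1\}^d$ with mean $\theta$. Thus the coordinates
with $\theta_j\neq0$ are fixed and the others are uniform.

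\begin{theorem}\label{thm:sB}
Let $\nu=C/\sqrt d$.
\begin{itemize}
\item One example suffices for error $0.01$.
\item Every algorithm satisfies
$\mem_n(\Acal,\bP_{\mathrm{sB}})\ge\frac{2n(1-\nu)^2}{\nu^24^n}I(M;X)$. Consequently,
\[
\mem_n(\bP_{\mathrm{sB}},\alpha)\ge\frac{n(1-\nu)^2}{\nu^24^n}\,C_\alpha .
\]
\item If $4^n\le d$, error $0.01$ is achievable with memorization $O(nd/4^n)$. Hence
$\mem_n(\bP_{\mathrm{sB}})=\Theta(nd/4^n)$ in this range.
\end{itemize}
\end{theorem}

This closes the gap between FKL's bounds $\Omega(d/4^n)$ and $O(d\log d/4^n)$.

\begin{proof}
\emph{One example.} Here $w=X^{(1)}$ has $\gamma=\nu d$ and error at most $8/C^2$.

\emph{Lower bound.} Let $c_j$ be the common value of the entries of $S_j$ if they all agree,
and $0$ otherwise. Our proxy records the columns that are constant by accident:
\[
Z_j=\kappa\,c_j\one{\theta_j=0},\qquad\kappa=\frac{\nu2^{n-1}}{1-\nu}.
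\]
Given a nonconstant column, $X_j$ and $Z_j$ both have mean zero. For the constant column with
value $b=\pm1$,
\[
\E[Z_j\one{c_j=b}]=b\kappa(1-\nu)2^{-n}=b\nu/2=\E[X_j\one{c_j=b}].
\]
So the proxy condition holds. Given $\theta_j\ne0$ we have $Z_j=0$. Given $\theta_j=0$ the
column is uniform, and since $|c_j|\le|\bar S_j|$,
\[
\E e^{tZ_j}=\E\cosh(t\kappa c_j)\le\E\cosh(t\kappa\bar S_j)=\cosh(t\kappa/n)^n
\le e^{t^2\kappa^2/(2n)}.
\]
Now apply Theorem~\ref{thm:proxy} with $\sigma^2=\kappa^2/n$.

\emph{Upper bound.} Let $p=\Pr[c_j\ne0]=\nu+(1-\nu)2^{1-n}$ and $\ell=\lceil pd\rceil\le d$.
Take $w_j=c_j$ for $j\le\ell$, and $w_j=0$ otherwise. Then $\gamma=\ell\nu$ and
$\E\|w\|^2=\ell p$, so the error is at most $8p/(\ell\nu^2)\le8/C^2$. Given $\theta_j$, the
variable $c_j$ is either constant or equal to each of $\pm1$ with probability $2^{-n}$. Hence
\[
I(w;S\mid\theta)\le H(w\mid\theta)\le\ell\,2^{1-n}(n\log2+1).
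\]
If $4^n\le d$, then $\nu\le C2^{-n}$ and $\ell\le(C+3)d2^{-n}$, which gives the claim.
\end{proof}

\section{The Abstract SDPI Bound}

A pair $(A,B)$ satisfies $\rho$-SDPI if $I(M;A)\le\rho I(M;B)$ for every Markov chain
$A\to B\to M$. It satisfies $(\rho,\delta)$-SDPI if some pair $(A,\tilde B)$ satisfies
$\rho$-SDPI, and the laws of $B$ and $\tilde B$ given any value of $A$ are within total
variation distance $\delta$. For models in a set $\Mcal$, put
$\zeta(\delta)=8\delta\log(|\Mcal|/\delta)$, with $\zeta(0)=0$.

\begin{theorem}[FKL's Theorem 3.7, with the constant corrected]\label{thm:abstract}
Suppose that $(\theta,S)$ satisfies $(\tau,\epsilon)$-SDPI and $(X,S)$ satisfies
$(\rho,\delta)$-SDPI, where $\tau,\epsilon,\delta\in[0,1]$ and $\rho\in(0,1]$. Then every
algorithm with output in $\Mcal$ satisfies
\[
\mem_n(\Acal,\bP)\ge\frac{1-\tau}\rho\big(I(M;X)-\zeta(\delta)\big)-\zeta(\epsilon).
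\]
If its error is at most $\alpha$, then $I(M;X)$ may be replaced by $D_\alpha$.
\end{theorem}

\begin{proof}
We may assume $2\le|\Mcal|<\infty$. (For infinite $\Mcal$, apply the result to finite
quantizations of $M$ and take a supremum.)

Let $(A,B)$ satisfy $(\rho,\delta)$-SDPI. Write the laws of $(A,B)$ and $(A,\tilde B)$ as
$(1-\delta)Q+\delta Q_1$ and $(1-\delta)Q+\delta Q_2$. Under either law, run the algorithm on
the second member of the pair, and let $V$ be either member. Conditioning on the mixture
component changes $I(M;V)$ by at most $H_2(\delta)$, and turns it into $(1-\delta)I_Q(M;V)$
plus a term in $[0,\delta\log|\Mcal|]$. So the values of $I(M;V)$ under the two laws differ
by at most $2H_2(\delta)+\delta\log|\Mcal|$. This is at most $\zeta(\delta)/2$, because
$H_2(\delta)\le\delta\log(e/\delta)$ and $2\le3\log2$. Hence
$I(M;A)\le\rho I(M;B)+\zeta(\delta)$.

Applying this to the two given pairs, as FKL do, gives
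$I(M;S)\ge(I(M;X)-\zeta(\delta))/\rho$ and
$I(M;S\mid\theta)=I(M;S)-I(M;\theta)\ge(1-\tau)I(M;S)-\zeta(\epsilon)$. The last claim is
Lemma~\ref{lem:acc}.
\end{proof}

FKL state the last claim with $C_\alpha$, which is the binary divergence at
$(p,q)=(1-\alpha,\alpha)$. This point need not attain the minimum defining $D_\alpha$, and
the statement with $C_\alpha$ is false in general.

\begin{proposition}\label{prop:false}
There is a problem satisfying the hypotheses of Theorem~\ref{thm:abstract} with $n=1$ and
$\epsilon=\delta=0$, for which $\mem_1(\bP,0.06)<\frac{1-\tau}\rho C_{0.06}$.
\end{proposition}

\begin{proof}
Let $N=200$ and let $K$ be large. Let $\theta$ be a multiset of $N-1$ independent uniform
elements of $\{1,\dots,K\}$. An example from $\Pcal_\theta$ is this multiset with one more
uniform element added. Lemma~\ref{lem:exch} with $k=N-1$ and $\ell=N$ allows $\tau=1-1/N$,
and $\rho=1$ is always allowed.

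Define $\beta$ by $(1-\beta)^N=1/10$, so that $\beta<0.012$. Let $R$ contain each element of
$\{1,\dots,K\}$ independently with probability $\beta$. The algorithm outputs
$M=R\setminus S$ and accepts the examples disjoint from $M$. It rejects $X$ with probability
at most $\beta$, and accepts $X'$ with probability tending to $1/10$ as $K\to\infty$. So its
error is below $0.06$ for large $K$.

Given $(\theta,S)$, the law of $M$ is that of $R\setminus\theta$ conditioned on omitting the
added element, an event of probability at least $1-\beta$. Since the law of
$R\setminus\theta$ depends only on $\theta$,
\[
I(M;S\mid\theta)\le\log\frac1{1-\beta}=\frac{\log10}N<\frac{2.31}N,
\qquad\text{whereas}\qquad
\frac{1-\tau}\rho C_{0.06}>\frac{2.42}N .\qedhere
\]
\end{proof}

\section{Discussion}

The three lower bounds have a common explanation. The learner cannot tell which part of its
data is signal and which part is sampling noise, so keeping some signal means keeping a
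proportional amount of noise. For Gaussians, the two are exchangeable pieces of one path. On
the hypercube, they have the same conditional mean given the data.

We have not revisited FKL's extension to mixtures of clusters, which takes single-cluster
bounds as input. It would also be interesting to determine the exact exponent of decay in the
Boolean problem for $n\gg\sqrt d$, and the order of memorization in the sparse problem for
$4^n\gg d$.

\appendix

\section{Completing the Proof of Theorem~\ref{thm:G}}\label{app}

The main text gives the Gaussian bound with $D_\alpha$ for every $\lambda\in(0,1)$, which is
also what FKL's argument establishes. Here we improve $D_\alpha$ to $C_\alpha$ under the
standing assumption $d\ge9C^4$, that is, $\lambda^2\le1/3$. For the finitely many smaller
dimensions we claim only $D_\alpha$.

We use the inequality of \citet{Talagrand}: for every law $Q$ on $\R^d$, there is a coupling
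of $\theta\sim Q$ and $\theta'\sim\Ncal(0,I_d)$ with
$\E\|\theta-\theta'\|^2\le2\kl Q{\Ncal(0,I_d)}$.

Let $\varphi(u)=\sqrt{1-e^{-u}}$, which is increasing and concave. A standard normal $G$
satisfies $\Pr[|G|\le z]\le\varphi(2z^2/\pi)$, because the square $[-z,z]^2$ has no more
Gaussian mass than the centered disc of the same area \citep{Polya}. Thus
\[
d_{\mathrm{TV}}(\Pcal_\theta,\Pcal_{\theta'})
=\Pr\left[|G|\le\frac{\lambda\|\theta-\theta'\|}{2\sqrt{1-\lambda^2}}\right]
\le\varphi\left(\frac{\lambda^2\|\theta-\theta'\|^2}{2\pi(1-\lambda^2)}\right).
\]
For each value of $M$, apply the coupling to the law of $\theta$ given $M$. If the error is
at most $\alpha$, then convexity of total variation and Jensen's inequality give
\[
\Delta\le\E\,d_{\mathrm{TV}}\big(\mathrm{Law}(X\mid M),\Pcal_0\big)
\le\varphi\left(\frac{\lambda^2I(M;\theta)}{\pi(1-\lambda^2)}\right).
\]
Inverting $\varphi$ and using the last inequality of Lemma~\ref{lem:acc},
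\[
\lambda^2I(M;\theta)\ge-\pi(1-\lambda^2)\log(1-\Delta^2)\ge\frac\pi3C_\alpha\ge C_\alpha .
\]
Finally, \eqref{eq:path} with $t=1$ gives
$\mem_n(\Acal,\bP_{\mathrm G})\ge sI(M;\theta)\ge\frac{1-\lambda^2}{\lambda^4n}C_\alpha$.
\qed

\end{document}
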